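# Random Signs Suffice: A Second-Moment Proof of the Generalization Bounds for PAL

Claude

*Autonomous unpublished manuscript*

## Abstract

The `PAL` reward model of Chen et al. (2025) describes each user as a mixture of $K$ prototypes under a shared metric. Its theory consists of two excess risk bounds, one for seen users and one for unseen users. The original proofs rely on the matrix Bernstein inequality and the Sudakov–Fernique inequality, respectively. We prove both bounds with one elementary device: **replace a user's mixture weights by random signs**. What remains is symmetrization and contraction, which we prove in the form needed, and the computation of second moments. The only result we quote is the bounded differences inequality. The argument also removes the logarithmic factor from the seen-user bound, improves the constants, and needs only two moment conditions on the items.

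## 1 Introduction

A personalized reward model is useful only if each person can be fitted from a few comparisons. Chen et al. (2025) show that mixing $K$ shared prototypes achieves this. Once the population is large enough, the number of comparisons needed per user scales with $K$, and not with the embedding dimension $D$.

The difficulty in proving this is that every user's weights are fitted to the data. For seen users, the original analysis handles the weights by passing to the spectral norm of a random matrix. For unseen users, it compares two Gaussian processes. We ask whether either step is needed.

> **Goal:** Prove both `PAL` guarantees, with no loss in any parameter or constant, by a single elementary method.

**Our Contributions.**

1. We handle the fitted weights in both theorems with the same **two-line inequality** (Lemma A.1). It replaces the mixture $\mathbf Q\mathbf w$ by a randomly signed sum $\mathbf Q\boldsymbol\sigma$ of the prototypes, which does not depend on the user.

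2. We give **short, complete proofs** of both theorems (Appendix A). They use no matrix concentration, Gaussian comparison, Khintchine inequality, covering argument or union bound.

3. We obtain **slightly stronger statements** as a by-product (Section 3). The factor $\log(N+D)$ disappears, the leading constants drop from $12$ to $7$ and from $18$ to $8$, and the items need not be uniform on the sphere.

**Background.** In the ideal point model (Coombs, 1950), a user prefers the item closer to a personal point $\mathbf a$. Under the Mahalanobis metric given by $\mathbf M\succeq 0$, the difference of the squared distances from $\mathbf a$ to two items is linear in $(\mathbf M,\mathbf v)$, where $\mathbf v=-2\mathbf M\mathbf a$ (Canal et al., 2022). The version of `PAL` analyzed by Chen et al. (2025) sets $\mathbf v=\mathbf Q\mathbf w$, with a shared matrix $\mathbf Q$ and a personal probability vector $\mathbf w$.

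## 2 The `PAL` Reward Model

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. A comparison $c=(\mathbf x_l,\mathbf x_r,y)$ consists of two items in $\mathbb R^D$ and an answer $y\in\{\pm1\}$. We attach to it

$$\mathbf B=\mathbf x_l\mathbf x_l^\top-\mathbf x_r\mathbf x_r^\top,\qquad \boldsymbol\xi=\mathbf x_l-\mathbf x_r .$$

The shared parameter $\theta=(\mathbf M,\mathbf Q)\in\mathbb R^{D\times D}\times\mathbb R^{D\times K}$ ranges over

$$\Theta=\{(\mathbf M,\mathbf Q):\ \mathbf M\succeq0,\ \|\mathbf M\|\le\zeta_M,\ \|\mathbf Q_k\|\le\zeta_v\text{ for every column }\mathbf Q_k\}.$$

A user's weights $\mathbf w$ range over the probability simplex $\Delta^{K-1}$. The score difference is

$$\Phi(c;\theta,\mathbf w)=\langle\mathbf B,\mathbf M\rangle+\langle\boldsymbol\xi,\mathbf Q\mathbf w\rangle .$$

This formula makes sense for arbitrary $\theta$ and $\mathbf w$, and it is linear in $\theta$.

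Fix an $L$-Lipschitz loss $\ell:\mathbb R\to[0,1]$. Each user $u$ has a distribution $\mathcal P_u$ over comparisons. The true risk, and the empirical risk on a sample $S=(c_1,\dots,c_m)$, are

$$R_u(\theta,\mathbf w)=\mathbb E_{c\sim\mathcal P_u}\,\ell\big(y\,\Phi(c;\theta,\mathbf w)\big),\qquad \widehat R_S(\theta,\mathbf w)=\frac1m\sum_{j=1}^m\ell\big(y_j\,\Phi(c_j;\theta,\mathbf w)\big).$$

The learner receives independent samples $S_i=(c_{i1},\dots,c_{im})$ from $N$ users, each drawn i.i.d. from that user's distribution. It returns

$$(\widehat\theta,\widehat{\mathbf w}^{(1)},\dots,\widehat{\mathbf w}^{(N)})\in\operatorname*{argmin}_{\theta\in\Theta,\ \mathbf w^{(i)}\in\Delta^{K-1}}\ \frac1N\sum_{i=1}^N\widehat R_{S_i}(\theta,\mathbf w^{(i)}).\tag{1}$$

All minimizers exist by compactness, and we take them to be measurable.

**Assumption on the items.** We require only that, for every user,

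$$\mathbb E\|\mathbf B\|^2\le2,\qquad \mathbb E\,\boldsymbol\xi\boldsymbol\xi^\top\preceq\frac2D\,\mathbf I\quad(\text{hence }\mathbb E\|\boldsymbol\xi\|^2\le2).\tag{2}$$

Chen et al. (2025) draw the two items independently and uniformly from the unit sphere. This satisfies (2), since then $\|\mathbf B\|^2=2-2\langle\mathbf x_l,\mathbf x_r\rangle^2$ and $\mathbb E\,\boldsymbol\xi\boldsymbol\xi^\top=2\mathbf I/D$. The answers may depend on the user and the items in any way.

## 3 Sample Complexity under Second-Moment Assumptions

We state the two guarantees here and prove them in Appendix A. In both, $\delta\in(0,1)$.

**Generalization for seen users and unseen pairs.** Fix users $1,\dots,N$, and let $R^*$ be the minimum of $\frac1N\sum_iR_i(\theta,\mathbf w^{(i)})$ over the parameters in (1).

**Theorem 1.** *(**Seen users**) Under (2), with probability at least $1-\delta$,*

$$\frac1N\sum_{i=1}^NR_i(\widehat\theta,\widehat{\mathbf w}^{(i)})-R^*\ \le\ 7L\sqrt{\frac{\zeta_M^2+\big(\frac{KN}D+K\big)\zeta_v^2}{Nm}}+\sqrt{\frac{2\log\frac1\delta}{Nm}} .$$

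Theorem 1 of Chen et al. (2025) has $12$ in place of $7$, an extra factor $\log(N+D)$ under the first root, and $\log\frac2\delta$ in place of $\log\frac1\delta$. It also assumes $K<\min(N,D)$, which forces $\log(N+D)>1$. It therefore follows from the statement above.

Under their scaling $\zeta_M=D$, $\zeta_v=\sqrt D$, our first term is $7L\sqrt{(D^2+KD+KN)/(Nm)}$. For $N\ge D^2$, a fixed accuracy thus needs $\mathcal O(K)$ comparisons per user.

**Generalization for unseen users.** Now let the $N$ training users be drawn i.i.d. from a distribution $\eta$. A new user $u\sim\eta$ provides a sample $S\sim\mathcal P_u^m$ and is assigned weights $\widetilde{\mathbf w}_{S;\theta}\in\operatorname{argmin}_{\mathbf w}\widehat R_S(\theta,\mathbf w)$. Define the few-shot risk and the oracle risk by

$$\mathcal L^{\rm unseen}(\theta)=\mathbb E_{u}\mathbb E_{S}\,R_u(\theta,\widetilde{\mathbf w}_{S;\theta}),\qquad \mathcal L^{\rm oracle}(\theta)=\mathbb E_u\min_{\mathbf w}R_u(\theta,\mathbf w),$$

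and let $\theta^*$ minimize $\mathcal L^{\rm oracle}$ over $\Theta$.

**Theorem 2.** *(**Unseen users**) Under (2), with probability at least $1-\delta$ over $S_1,\dots,S_N$,*

$$\mathcal L^{\rm unseen}(\widehat\theta)-\mathcal L^{\rm oracle}(\theta^*)\ \le\ 8L\sqrt{\frac{\zeta_M^2+K^2\zeta_v^2}N}+\sqrt8\,L\sqrt{\frac{K\zeta_v^2}{Dm}}+\sqrt{\frac{2\log\frac1\delta}N}.$$

Since $\mathcal L^{\rm oracle}\le\mathcal L^{\rm unseen}$, the same bound holds for $\mathcal L^{\rm unseen}(\widehat\theta)-\mathcal L^{\rm unseen}(\theta^*)$. This gives Theorem 2 of Chen et al. (2025), whose first two constants are $18$ and $3$ and whose last term is $\sqrt{8\log(4/\delta)/N}$.

## 4 Related Work

**Other routes to these bounds.** The two theorems are due to Chen et al. (2025), who build on Canal et al. (2022) and Maurer et al. (2016). We know of no other published proof of them, so we also compare with the shortest routes that general results suggest. Each of these routes uses symmetrization, contraction and bounded differences, and then needs a further tool to deal with the weights.

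For seen users, Chen et al. (2025) use nuclear-norm duality, two matrix variance computations and the matrix Bernstein inequality. The textbook alternative for the spectral norm (Vershynin, 2018, Section 4.4) needs a sub-Gaussian estimate on the sphere, nets and a union bound. Maurer et al. (2013; 2014) treat $\ell_1$-bounded weights directly; the later paper uses concentration of suprema and a union bound over extreme points. Their per-user term has $\log K$ where ours has $K$. However, it involves the top eigenvalue of each user's empirical covariance, so as stated it does not give the factor $1/D$ when $m\ll D$.

For unseen users, Chen et al. (2025) pass to Gaussian averages and apply the Sudakov–Fernique inequality. Maurer (2016, Section 3.3) shows how to avoid this in learning-to-learn, using a vector contraction inequality whose proof combines a replacement argument with Khintchine's inequality.

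In our proof, Lemma A.1 takes the place of all these further tools, in both theorems.

**Ideas we borrow.** The proof of Lemma A.2 is the replacement argument of Meir & Zhang (2003) for the contraction principle (Ledoux & Talagrand, 1991), as extended by Maurer (2016); see also Zatarain-Vera (2019). Our formulation simply isolates the hypothesis that Maurer's argument uses. Averaging over signed sums of columns, as in (4), is the device in the classical proof that Hilbert–Schmidt operators are absolutely summing (Pełczyński, 1967; Diestel et al., 1995). On the simplex it works without Khintchine's inequality. Estimate (5) follows the argument that Plan & Vershynin (2014, Lemma 2.1) give for Gaussian vectors. Treating a user's minimal training loss as a loss for the shared parameter goes back at least to Maurer (2009), and Chen et al. (2025) use it too. Our contribution is the observation that the sign substitution reduces both `PAL` theorems to Lemma A.2 and second moments.

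## 5 Conclusions

Both generalization guarantees for `PAL` follow from replacing the fitted weights by random signs, and they depend on the items only through (2). We have kept the original dependence on $K$ and do not claim that it is optimal. Like the original analysis, ours covers linear representations only.

## A Proofs

**Additional notation.** The letter $\epsilon$ denotes a uniform random sign, and $\boldsymbol\sigma$ a uniform vector in $\{\pm1\}^K$. These are always drawn independently of each other and of everything introduced earlier. For square-integrable random vectors or matrices $\mathbf V_i$, Jensen's inequality and the vanishing of cross terms give

$$\mathbb E\Big\|\sum_i\epsilon_i\mathbf V_i\Big\|\le\Big(\sum_i\mathbb E\|\mathbf V_i\|^2\Big)^{1/2}.\qquad\text{In particular,}\quad\mathbb E_{\boldsymbol\sigma}\|\mathbf Q\boldsymbol\sigma\|\le\|\mathbf Q\|\le\sqrt K\zeta_v .\tag{3}$$

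### A.1 Generalization for Seen Users

#### A.1.1 Proof of Theorem 1

We use the two lemmas of Section A.1.2. Lemma A.1 replaces weights by signs. Lemma A.2 bounds the excess risk by the Rademacher average $\mathcal C$ of a linear class.

Let $T$ be the compact set of tuples $t=(\mathbf M,\mathbf v_1,\dots,\mathbf v_N)$ with $\mathbf v_i=\mathbf Q\mathbf w^{(i)}$, for parameters as in (1). Since $\ell$ is $L$-Lipschitz and $|y_{ij}|=1$, the loss on comparison $c_{ij}$ satisfies the hypothesis of Lemma A.2 with

$$\langle\mathbf Z_{ij},t\rangle=L\big(\langle\mathbf B_{ij},\mathbf M\rangle+\langle\boldsymbol\xi_{ij},\mathbf v_i\rangle\big).$$

By part (ii) of that lemma, with probability at least $1-\delta$ the excess risk is at most $\frac{2\mathcal C}{Nm}+\sqrt{\frac{2\log(1/\delta)}{Nm}}$. Here, with $\mathbf g_i=\sum_j\epsilon_{ij}\boldsymbol\xi_{ij}$,

$$\frac{\mathcal C}L=\mathbb E\sup_{\mathbf M}\Big\langle\sum_{i,j}\epsilon_{ij}\mathbf B_{ij},\mathbf M\Big\rangle+\mathbb E\sup_{\mathbf Q,\{\mathbf w^{(i)}\}}\sum_i\langle\mathbf g_i,\mathbf Q\mathbf w^{(i)}\rangle .$$

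The first term is at most $\zeta_M\sqrt{2Nm}$ by (2) and (3). For the second, every choice of prototypes and weights satisfies

$$\sum_i\langle\mathbf g_i,\mathbf Q\mathbf w^{(i)}\rangle\ \overset{(a)}\le\ \mathbb E_{\boldsymbol\sigma}\sum_i|\langle\mathbf g_i,\mathbf Q\boldsymbol\sigma\rangle|\ \overset{(b)}\le\ \sqrt K\zeta_v\sup_{\|\mathbf v\|\le1}\sum_i|\langle\mathbf g_i,\mathbf v\rangle|,\tag{4}$$

where (a) is Lemma A.1 with $\mathbf b=\mathbf Q^\top\mathbf g_i$, and (b) uses homogeneity and (3). The $K$ prototypes and $N$ weight vectors have now been replaced by one vector $\mathbf v$.

The $\mathbf g_i$ are independent, and $\mathbb E\,\mathbf g_i\mathbf g_i^\top\preceq\frac{2m}D\mathbf I$ by (2). Hence

$$\mathbb E\sup_{\|\mathbf v\|\le1}\sum_i|\langle\mathbf g_i,\mathbf v\rangle|\ \overset{(c)}\le\ \sup_{\|\mathbf v\|\le1}\sum_i\mathbb E|\langle\mathbf g_i,\mathbf v\rangle|+2\,\mathbb E\Big\|\sum_i\epsilon_i\mathbf g_i\Big\|\ \overset{(d)}\le\ N\sqrt{\frac{2m}D}+2\sqrt{2Nm},\tag{5}$$

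where (c) is Lemma A.2(i) on the unit ball with $f_i(\mathbf v)=-|\langle\mathbf g_i,\mathbf v\rangle|$ and $X_i=\mathbf Z_i=\mathbf g_i$, and (d) uses Jensen's inequality and (3). Altogether,

$$\frac{2\mathcal C}{Nm}\le\frac{\sqrt8\,L}{\sqrt{Nm}}\Big(\zeta_M+\sqrt{\tfrac{KN}D}\,\zeta_v+2\sqrt K\,\zeta_v\Big)\le\sqrt{48}\,L\sqrt{\frac{\zeta_M^2+\big(\frac{KN}D+K\big)\zeta_v^2}{Nm}},$$

by the Cauchy–Schwarz inequality with the vector $(1,1,2)$. Finally, $\sqrt{48}<7$. $\square$

#### A.1.2 Key Lemmas

**Lemma A.1** (Signs replace weights). *For $a\in\mathbb R$, $\mathbf b\in\mathbb R^K$ and $\mathbf w\in\Delta^{K-1}$,*

$$|\langle\mathbf b,\mathbf w\rangle|\le\mathbb E|\langle\mathbf b,\boldsymbol\sigma\rangle|\qquad\text{and}\qquad|a+\langle\mathbf b,\mathbf w\rangle|\le2\,\mathbb E|a+\langle\mathbf b,\boldsymbol\sigma\rangle|.$$

*Proof.* Let $Y=a+\langle\mathbf b,\boldsymbol\sigma\rangle$. Then $a=\mathbb EY$ and $\langle\mathbf b,\mathbf w\rangle=\mathbb E[\langle\mathbf w,\boldsymbol\sigma\rangle Y]$. Since $|\langle\mathbf w,\boldsymbol\sigma\rangle|\le1$, both are at most $\mathbb E|Y|$ in absolute value. Take $a=0$ for the first claim, and add the two bounds for the second. $\square$

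**Lemma A.2** (Symmetrization and contraction; cf. Meir & Zhang, 2003; Maurer, 2016). *Let $T$ be a nonempty compact subset of a Euclidean space. Let $(X_i,\mathbf Z_i)$, $1\le i\le n$, be independent pairs, where $\mathbf Z_i$ is an integrable random vector in that space. Let $f_i:T\to\mathbb R$ be a continuous function determined by $X_i$, with $\mathbb E\sup_T|f_i|<\infty$. Suppose that, almost surely,*

$$|f_i(s)-f_i(t)|\le\mathbb E\big[\,|\langle\mathbf Z_i,s-t\rangle|\ \big|\ X_i\big]\qquad\text{for all }s,t\in T.\tag{6}$$

*Put $\widehat F=\frac1n\sum_if_i$, $F=\mathbb E\widehat F$ and $\mathcal C=\mathbb E\sup_{t\in T}\sum_i\epsilon_i\langle\mathbf Z_i,t\rangle$. Then:*

*(i) $\mathbb E\sup_T(F-\widehat F)\le2\mathcal C/n$.*

*(ii) If the $f_i$ take values in $[0,1]$, $\widehat t$ minimizes $\widehat F$, and $t^*\in T$ is fixed, then with probability at least $1-\delta$,*

$$F(\widehat t\,)-F(t^*)\le\frac{2\mathcal C}n+\sqrt{\frac{2\log\frac1\delta}n}.$$

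*Proof.* (i) Let $(f_i')$ be an independent copy of $(f_i)$. The differences $f_i'-f_i$ are independent and symmetric, so Jensen's inequality gives

$$n\,\mathbb E\sup_T(F-\widehat F)\le\mathbb E\sup_T\sum_i(f_i'-f_i)=\mathbb E\sup_T\sum_i\epsilon_i(f_i'-f_i)\le2\,\mathbb E\sup_T\sum_i\epsilon_if_i .$$

Condition on $X_1,\dots,X_n$. The $\mathbf Z_i$ remain independent, each with its conditional law given $X_i$. For any bounded $h:T\to\mathbb R$,

$$\begin{aligned}
\mathbb E_{\epsilon_i}\sup_t\big[h(t)+\epsilon_if_i(t)\big]&=\tfrac12\sup_{s,t}\big[h(s)+h(t)+f_i(s)-f_i(t)\big]\\
&\overset{(a)}\le\tfrac12\,\mathbb E_{\mathbf Z_i}\sup_{s,t}\big[h(s)+h(t)+|\langle\mathbf Z_i,s-t\rangle|\big]\\
&\overset{(b)}=\mathbb E_{\mathbf Z_i,\epsilon_i}\sup_t\big[h(t)+\epsilon_i\langle\mathbf Z_i,t\rangle\big],
\end{aligned}$$

where (a) uses (6) and moves the expectation outside the supremum, and (b) holds because exchanging $s$ and $t$ lets us drop the absolute value. Apply this for $i=1,\dots,n$ in turn, conditionally on the variables in

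$$h=\sum_{j<i}\epsilon_j\langle\mathbf Z_j,\cdot\rangle+\sum_{j>i}\epsilon_jf_j .$$

This gives $\mathbb E\sup_T\sum_i\epsilon_if_i\le\mathcal C$.

(ii) Let $\Gamma=\sup_T(F-\widehat F)-(F-\widehat F)(t^*)$. Since $\widehat F(\widehat t\,)\le\widehat F(t^*)$, we have $F(\widehat t\,)-F(t^*)\le\Gamma$. By (i), $\mathbb E\Gamma\le2\mathcal C/n$. Changing one $X_i$ changes $\Gamma$ by at most $2/n$, so Lemma A.4 gives the claim. $\square$

**Remark A.3.** Let $\mathbf G=[\mathbf g_1,\dots,\mathbf g_N]$. The original proof bounds the spectral norm $\sup_{\|\mathbf v\|\le1}\|\mathbf G^\top\mathbf v\|_2$. Inequality (4) needs only the smaller quantity $N^{-1/2}\sup_{\|\mathbf v\|\le1}\|\mathbf G^\top\mathbf v\|_1$, which is why second moments suffice.

The two can be far apart under (2). Take $m=1$, $N=D$ and $\mathbf x_r=-\mathbf x_l$. Let $\boldsymbol\xi$ be uniform on the sphere of radius $\sqrt{2N}$ with probability $1/N$, and zero otherwise. Then the expected spectral norm is at least $(1-1/e)\sqrt{2N}$, while (5) bounds the expectation of the smaller quantity by $3\sqrt2$.

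### A.2 Generalization for Unseen Users

*Proof of Theorem 2.* Let $\rho(S;\theta)=\min_{\mathbf w}\widehat R_S(\theta,\mathbf w)$ and $\bar\rho(\theta)=\mathbb E_u\mathbb E_S\,\rho(S;\theta)$. By (1), $\widehat\theta$ minimizes the average of the i.i.d. functions $\rho(S_i;\cdot):\Theta\to[0,1]$.

**Learning the shared parameter.** For each user $i$, independently draw a uniform index $J_i\in\{1,\dots,m\}$ and a sign vector $\boldsymbol\sigma_i$. For all $\theta,\theta'\in\Theta$,

$$|\rho(S_i;\theta)-\rho(S_i;\theta')|\ \overset{(a)}\le\ \frac Lm\sum_{j=1}^m\max_{\mathbf w}|\Phi(c_{ij};\theta-\theta',\mathbf w)|\ \overset{(b)}\le\ 2L\,\mathbb E_{J_i,\boldsymbol\sigma_i}|\Phi(c_{iJ_i};\theta-\theta',\boldsymbol\sigma_i)|,$$

where (a) uses $|\min p-\min q|\le\max|p-q|$, the Lipschitz property of $\ell$ and the linearity of $\Phi$ in $\theta$, and (b) is Lemma A.1. This is hypothesis (6), with $X_i=S_i$ and

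$$\mathbf Z_i=2L\,\big(\mathbf B_{iJ_i},\ \boldsymbol\xi_{iJ_i}\boldsymbol\sigma_i^\top\big).$$

By (2), $\mathbb E\|\mathbf B_{iJ_i}\|^2\le2$ and $\mathbb E\|\boldsymbol\xi_{iJ_i}\boldsymbol\sigma_i^\top\|^2\le2K$. So (3) gives

$$\mathcal C\le2L\big(\zeta_M\sqrt{2N}+\sqrt K\zeta_v\sqrt{2KN}\big)\le4L\sqrt{N(\zeta_M^2+K^2\zeta_v^2)} .$$

By Lemma A.2(ii), with probability at least $1-\delta$,

$$\bar\rho(\widehat\theta)\le\bar\rho(\theta^*)+8L\sqrt{\frac{\zeta_M^2+K^2\zeta_v^2}N}+\sqrt{\frac{2\log\frac1\delta}N}.\tag{7}$$

**Localizing a new user.** Fix $\theta$ and $u$. As functions of $\mathbf w\in\Delta^{K-1}$, the $m$ losses on $S\sim\mathcal P_u^m$ satisfy (6) with $\mathbf Z_j=L\mathbf Q^\top\boldsymbol\xi_j$. We have $\|\mathbf w\|\le1$, and $\mathbb E\|\mathbf Q^\top\boldsymbol\xi_j\|^2\le2K\zeta_v^2/D$ by (2). Lemma A.2(i) and (3) then give

$$\mathbb E_S\sup_{\mathbf w}\big[R_u(\theta,\mathbf w)-\widehat R_S(\theta,\mathbf w)\big]\le\frac{2L}m\,\mathbb E\Big\|\sum_j\epsilon_j\mathbf Q^\top\boldsymbol\xi_j\Big\|\le\sqrt8\,L\sqrt{\frac{K\zeta_v^2}{Dm}} .$$

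Evaluating at $\mathbf w=\widetilde{\mathbf w}_{S;\theta}$ and averaging over $u$, we obtain

$$\mathcal L^{\rm unseen}(\theta)\le\bar\rho(\theta)+\sqrt8\,L\sqrt{\frac{K\zeta_v^2}{Dm}}\qquad\text{for every }\theta\in\Theta.\tag{8}$$

This inequality is deterministic, so it also holds at $\theta=\widehat\theta$.

Finally, $\bar\rho(\theta^*)\le\mathcal L^{\rm oracle}(\theta^*)$, because $\mathbb E_S\min_{\mathbf w}\widehat R_S\le\min_{\mathbf w}\mathbb E_S\widehat R_S$ for each user. Combining this with (7) and (8) proves the theorem. $\square$

### A.3 Auxiliary Lemma

**Lemma A.4** (Bounded differences; McDiarmid, 1989). *Let $\Gamma$ be a measurable function of independent random variables $X_1,\dots,X_n$. Suppose that changing any one argument changes $\Gamma$ by at most $b$. Then, with probability at least $1-\delta$,*

$$\Gamma\le\mathbb E\Gamma+b\sqrt{\tfrac n2\log\tfrac1\delta}.$$
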